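# Minimax Stability of Verified Distributed Learning: Selective Aborts Hurt as Much as Byzantine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Commitments and zero-knowledge proofs force every worker to compute its gradients on a dataset fixed in advance. They have been recommended as a way to turn *Byzantine failures* into *data poisoning*, under which learning is more stable. But a worker that cannot lie can still refuse to answer. *How much stability do proofs buy when misbehaving workers may abort?* We determine, up to absolute constants, the best uniform stability of any randomized first-order algorithm for high-dimensional convex and strongly convex learning. Suppose that $f$ of $n$ workers misbehave, that there are $N$ samples in total, and that the target accuracy $\rho$ is no finer than the statistical accuracy $N^{-1/2}$. We show that *(i)* aborts multiply the optimal stability under poisoning by $\Theta(1+\min\{f/n,\rho\}/\rho^2)$, even over private channels; and *(ii)* the same rate is attainable against Byzantine failures without any proof. For strongly convex losses at statistical accuracy, the optimal rate moves from $1/N$ to $\min\{f/n,N^{-1/2}\}$. Proofs help only at finer accuracy, where the three threat models separate.

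## 1 Introduction

A server that trains a model on data held by many workers must expect some of them to misbehave. Byzantine workers send whatever they like. Poisoned workers run the protocol faithfully on a dataset of their choice.

Boudou et al. (2025) compared these two threats through uniform stability, which measures the effect of one honest sample on the trained model. For gradient descent with the SMEA aggregation rule on convex losses, they found an overhead of order $f/(n-f)$ under poisoning. Under Byzantine failures with $f\ge n/3$, it is at least of order $\sqrt{f/(n-2f)}$. They concluded that zero-knowledge proofs should improve stability, since a worker that must prove every gradient consistent with a committed dataset is merely poisoned.

Such a worker has one more option. It can read a query and then decline to answer, which cryptographers call a *selective abort* (Cleve, 1986). This looks like a weak power. The worker cannot alter a message, and its silence identifies it to the server. We ask whether a well-designed algorithm can make it harmless.

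**Summary of our contributions.** We give matching upper and lower bounds over all randomized first-order algorithms (Table 1).

1. Against Byzantine failures, we give algorithms whose stability vanishes as the local sample size grows. They use no cryptography and no added noise (Section 3.1).
2. We prove that no algorithm does better against selective aborts, down to the statistical accuracy (Section 3.3). The attackers see only their own queries, never lie, and make a single decision. This is our main result.
3. For nearly exact minimization, we show that the three threat models have three different rates (Section 4).

| Accuracy | Data poisoning | Selective aborts | Byzantine failures |
|---|---|---|---|
| $N^{-1/2}\le\rho\le\rho_0$ | $\frac1N$ | $\frac1N+\frac{\min\{\alpha,\rho\}}{\rho^2N}$ | $\frac1N+\frac{\min\{\alpha,\rho\}}{\rho^2N}$ |
| $\rho=N^{-1/2}$ | $\frac1N$ | $\min\{\alpha,N^{-1/2}\}$ | $\min\{\alpha,N^{-1/2}\}$ |
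| $\rho\le4^{-N}$, strongly convex | $\frac1N$ | $\min\{\alpha,N^{-1/2}\}$ | $\alpha$ |

*Table 1. Optimal uniform stability up to absolute constants, under Assumption 2.4. Here $\alpha=f/n$, and the unit is $\Lambda$ from (1).*

## 2 Preliminaries

**Problem setting.** There are $n$ workers with $m$ samples each, of whom $1\le f<n/2$ may misbehave. Put $N=nm$ and $\alpha=f/n$. The parameter set $\Theta$ is the ball of radius $D$ centered at the origin of $\mathbb R^d$.

We identify a sample $z$ with its loss $\ell(\cdot;z)$. This may be any $L$-smooth, $\mu$-strongly convex function that is $C$-Lipschitz on $\Theta$. The *convex case* is $\mu=0$. In the *strongly convex case* we take $\mu>0$ and $D=C/(4\mu)$; no such loss exists if $D>C/\mu$.

We write $\widehat R$ for the average of all $N$ losses, and $\widehat R_{\mathcal H}$ for the average over a set $\mathcal H$ of honest workers.

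**Definition 2.1.** A *first-order algorithm* $\mathcal A$ is a server with private randomness that makes at most $Q$ adaptive queries and outputs a point of $\Theta$. A query names a worker, one of its samples $z$, and a point $\theta\in\Theta$. The truthful answer is $(\ell(\theta;z),\nabla\ell(\theta;z))$.

The server has unlimited memory and computation. It can therefore simulate projected GD or SGD with any aggregation rule, momentum, local steps or added noise.

**Threat models.** Each of the following models contains the previous one.

*Data poisoning.* The misbehaving workers fix their datasets before the execution and answer truthfully.

*Selective aborts.* They fix their datasets before the execution, and answer each query either truthfully or not at all. They may coordinate, but they see only the queries addressed to them. This models perfect commitments, proofs and private channels, with an invalid proof treated as silence.

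*Byzantine failures.* They see every message exchanged, and answer arbitrarily or not at all.

**Accuracy.** An execution is *attack-free* if all $n$ workers answer truthfully.

**Definition 2.2.** An algorithm is *$\rho$-accurate* if, on every dataset, its attack-free output $\hat\theta$ satisfies
$$\mathbb E\widehat R(\hat\theta)-\min_\Theta\widehat R\le\begin{cases}\rho\,CD&\text{in the convex case,}\\ \rho^2C^2/\mu&\text{in the strongly convex case.}\end{cases}$$

In both cases $\rho=N^{-1/2}$ matches the statistical error. The requirement is weaker than the empirical resilience of Boudou et al. (2025). Indeed, an attack-free execution is a poisoned execution for every $\mathcal H$ of size $n-f$, and $\widehat R$ is the average of the corresponding $\widehat R_{\mathcal H}$. Our lower bounds thus cover all resilient algorithms.

**Stability under misbehaving workers.** We use the same notion as Boudou et al. (2025).

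**Definition 2.3.** The *uniform stability* of $\mathcal A$ in a threat model is the supremum of
$$\big|\mathbb E[\ell(\mathcal A(S);z)-\ell(\mathcal A(S');z)]\big|$$
over sets of $f$ misbehaving workers, attacks in the model, test samples $z$, and datasets $S,S'$ that differ in one honest sample.

The attack may be designed for the pair $S,S'$, but it is not told which of the two is in use. Let $\varepsilon_{\rm pois}\le\varepsilon_{\rm abort}\le\varepsilon_{\rm byz}$ be the infima of the stability over $\rho$-accurate algorithms with at most $Q$ queries. Their natural unit is
$$\Lambda=CD/\rho\quad\text{(convex)},\qquad\Lambda=C^2/\mu\quad\text{(strongly convex)}.\tag{1}$$
The first is the usual factor $\gamma TC^2$ for gradient descent run to accuracy $\rho CD$.

Throughout, $0<\rho\le\rho_0:=10^{-5}$ and $N\ge\rho_0^{-2}$. We have not optimized constants. The lower bound for aborts also uses the following.

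**Assumption 2.4.** $L\ge C/(\alpha D)$ and $d\ge c_0N^2\log(NQ)$, where $c_0$ is a large absolute constant.

## 3 (In)stability of Verified Distributed Learning

We prove upper bounds against the strongest adversary, recall the rate for poisoning, and then match the upper bounds using aborts alone. Complete proofs are in the appendices.

### 3.1 The Case of Byzantine Failures

**Upper bounds.** A *visit* to a sample, with step $\eta$ in a closed convex set $\mathcal K\subseteq\Theta$, consists of $\nu=\lceil\eta L\rceil$ consecutive updates
$$\theta\leftarrow\Pi_{\mathcal K}\big(\theta-(\eta/\nu)\,g\big).$$
Here $g$ is the reported gradient of that sample at the current point. It is replaced by $0$ if it is missing or has norm above $C$.

A *run* of length $k$ starts at $\theta_1\in\mathcal K$. It obtains $\theta_{t+1}$ from $\theta_t$ by visiting, with step $\eta_t$, a sample drawn uniformly and independently from all $N$. We use three procedures.

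- **(A) Constant steps.** Given $\mathcal K\subseteq B(\theta_1,r)$, take $\eta_t=r/(C\sqrt k)$ and output the average of $\theta_1,\dots,\theta_k$.
- **(B) Decreasing steps** ($\mu>0$). Take $\mathcal K=\Theta$, $\theta_1=0$ and $\eta_t=8/(\mu(t+1))$. Output the average of $\theta_1,\dots,\theta_k$ with weights proportional to $t$.
- **(C) Gradual release** ($\mu>0$). Let $J=\lceil\log_2(1/\rho)\rceil$, $r_j=2^{-j}C/\mu$, $k_j=2^{14}(J-j)4^j$ and $x_0=0$. In epoch $j=0,\dots,J-1$, obtain $x_{j+1}$ by running (A) from $x_j$ with length $k_j$, radius $r_j$ and $\mathcal K=\Theta\cap B(x_j,r_j)$. Output $x_J$.

**Theorem 3.1.** *In every dimension, there is a $\rho$-accurate algorithm with $O((1+LD/C)/\rho^2)$ queries whose uniform stability under Byzantine failures is*
$$O\left(\frac\Lambda N\Big(1+\frac{\min\{\alpha,\rho\}}{\rho^2}\Big)\right).\tag{2}$$
*Under any Byzantine attack, its expected excess risk for $\widehat R_{\mathcal H}$ is $O((\rho+\alpha)CD)$ in the convex case and $O((\rho^2+\alpha^2)C^2/\mu)$ in the strongly convex case.*

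*Proof sketch.* The adversary cannot react to the differing sample before it is drawn. A run of length $k\asymp\rho^{-2}$ draws it with probability at most $k/N$, and afterwards the adversary controls a fraction $\alpha$ of the visits. This gives the term $\alpha/(\rho^2N)$.

In (C), a sample first drawn in epoch $j$ is revealed when the output is already determined up to $O(r_j)$. The expected change in the output is therefore $O(\sum_jr_jk_j/N)$, which gives the term $1/(\rho N)$. ∎

The dependence of the excess risk on $\alpha$ is optimal. To see this, give two groups of $f$ workers opposite linear terms; the server cannot know which group is honest. With $\rho=\min\{\alpha,\rho_0\}$, Theorem 3.1 therefore combines optimal worst-case resilience with stability $O(\Lambda/(fm))$. In contrast, the bounds of Boudou et al. (2025) do not vanish as $m$ grows.

### 3.2 The Case of Data Poisoning

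Poisoned losses belong to the same class as honest ones, so the classical rate applies (Bousquet and Elisseeff, 2002; Hardt et al., 2016). We record it as a baseline.

**Proposition 3.2.** *If $\rho\ge N^{-1/2}$ and $Q$ is at least the budget of Theorem 3.1, then $\varepsilon_{\rm pois}=\Theta(\Lambda/N)$.*

### 3.3 The Case of Selective Aborts

**Lower bounds.**

**Theorem 3.3.** *Let $\rho\ge N^{-1/2}$ and let Assumption 2.4 hold. In both the convex and the strongly convex case, every $\rho$-accurate algorithm has uniform stability*
$$\Omega\left(\frac\Lambda N\Big(1+\frac{\min\{\alpha,\rho\}}{\rho^2}\Big)\right)\tag{3}$$
*under selective aborts.*

Nothing is assumed about how the algorithm reacts to an abort.

*Proof sketch.* The construction has three parts.

*(i)* Most samples carry a weak signal about a hidden direction $p$, together with their own noise. A query well aligned with $p$ must contain traces of $\Omega(\rho^{-2})$ of these samples.

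*(ii)* The other workers form groups of size $f$. Group $b$ holds a smooth convex *gate* that conceals a direction $w_b$ until it is queried at a point aligned with $p$. An accurate output must have a component along $w_b$. Each group has its own direction, and opening all the other gates reveals too little about $p$ to open this one.

*(iii)* The server must therefore show group $b$ a traceable query before it learns $w_b$. The group answers only if this query contains a trace of the differing sample.

Up to constants, the stability is at least the probability of this event, $1/(\rho^2N)$, times the influence of the group, $\Lambda\min\{\alpha,\rho\}$. ∎

**No gap with the Byzantine bounds.** Together, these results give the first two rows of Table 1.

**Corollary 3.4.** *Let $\rho\ge N^{-1/2}$, let $Q$ be at least the budget of Theorem 3.1, and let Assumption 2.4 hold. Then*
$$\varepsilon_{\rm abort}\asymp\varepsilon_{\rm byz}\asymp\Big(1+\frac{\min\{\alpha,\rho\}}{\rho^2}\Big)\,\varepsilon_{\rm pois}.$$

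Every intermediate threat model has the same rate. Examples include Byzantine workers that cannot eavesdrop, and workers whose messages are audited at any frequency. Poisoning is easier than these models exactly when $\rho\ll\sqrt{f/n}$.

A single worker can create the gap. Take $f=1$, $m=n$ and strongly convex losses at statistical accuracy. The optimal stability is of order $\Lambda/n^2$ if that worker is poisoned, and $\Lambda/n$ if it may also abort.

## 4 The Gap Below Statistical Accuracy

Gradual release occasionally confines the output to the wrong ball, which is acceptable when $\rho\ge N^{-1/2}$. A nearly exact algorithm must instead act on late answers, however improbable they look. Proofs tell the server that such answers are true.

**Theorem 4.1.** *Consider the strongly convex case with $\rho\le N^{-1/2}$. Let $Q$ be a sufficiently large multiple of $(1+LD/C)/\rho^2$, and let Assumption 2.4 hold. Then*
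$$\varepsilon_{\rm pois}\asymp\frac{C^2}{\mu N},\qquad\varepsilon_{\rm abort}\asymp\frac{C^2}\mu\min\Big\{\frac fn,\frac1{\sqrt N}\Big\}.$$
*If moreover $\rho\le4^{-N}$, then $\varepsilon_{\rm byz}\asymp\frac{C^2}{\mu}\cdot\frac fn$.*

*Proof sketch.* Against aborts, the server first computes a fallback by gradual release. It then minimizes to accuracy $\rho$, and returns the fallback if any query went unanswered.

Byzantine workers can instead choose their unqueried samples after seeing the differing one. Their answers remain consistent with some dataset, so a nearly exact server must follow them. ∎

## 5 Related Work

Boudou et al. (2025) analyze GD and SGD with robust aggregation, and their lower bounds concern SMEA. Their poisoning upper bound allows any selection of $n-f$ gradients, so that particular bound survives aborts. Our results show that the two threat models nevertheless have different optimal rates. Boudou et al. (2026a) prove that only positively affine aggregation rules preserve monotonicity, and derive a stability penalty for other rules.

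The closest attack to ours is that of Boudou et al. (2026b) on locally private gradient descent with SMEA. Their Byzantine workers run a membership test on intercepted messages and then send vectors that depend on its outcome. Their bound is the product of a detection probability and an influence, and ours has the same structure. The new difficulty is to force both factors on every accurate algorithm, without interception or false messages. The gates serve this purpose.

Our tracing step is a geometric form of fingerprinting (Bun et al., 2014; Dwork et al., 2015). Attias et al. (2024) used fingerprinting to show that the output of an accurate convex learner can identify $\Omega(\rho^{-2})$ samples. We need such traces in a query, at a moment when its recipient still has influence. Hiding directions by a random rotation is standard in oracle complexity (Woodworth and Srebro, 2016).

Procedure (C) adapts the shrinking balls of Hazan and Kale (2014). It plays the role that gradual release has in fair computation (Beaver and Goldwasser, 1989). The weights in (B) are from Lacoste-Julien et al. (2012). Arguing from the first draw of the differing sample goes back to Hardt et al. (2016). Chen et al. (2018) study tradeoffs between stability and optimization error without adversaries.

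## 6 Conclusion

Down to the statistical accuracy, the whole gap in optimal stability between Byzantine failures and data poisoning is already present when workers can only withhold answers.

**Practical implications.** In this regime, verifying gradients does not improve the optimal rate over checking their norms. To recover the poisoning rate, a protocol must leave the first-order model. For example, it could secret-share the datasets so that a silent worker's answers can be reconstructed.

**Future work.** Three questions remain.

*(i)* Our upper bounds imply generalization bounds, but our lower bounds concern stability only. The optimal generalization error under aborts is open.

*(ii)* We do not know the rates in low dimension, or for condition numbers much smaller than $n/f$.

*(iii)* Our algorithms use the bound $C$. Unlike SMEA, their error under attack does not adapt to small heterogeneity, and the cost of such adaptivity under aborts is unknown.

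## Organization of the Appendix

Appendices A, B, C and D prove Theorem 3.1, Proposition 3.2, Theorem 3.3 and Theorem 4.1, respectively.

## A Deferred Proofs from Section 3.1

In an attack-free execution, set $\pi=0$ and $F=\widehat R$. Under attack, set $\pi=\alpha$ and $F=\widehat R_{\mathcal H}$. In both cases $1-\pi\ge1/2$.

### A.1 One visit

**Lemma A.1.** *Let a visit with step $\eta$ take $\theta$ to $\theta^+$, and let $v\in\mathcal K$. Then $\|\theta^+-\theta\|\le\eta C$, and hence*
$$\|\theta^+-v\|^2\le\|\theta-v\|^2+2\eta C\|\theta-v\|+2\eta^2C^2.\tag{4}$$
*If the answers are truthful for a sample $z$, then $\theta\mapsto\theta^+$ is $e^{-\eta\mu}$-Lipschitz and*
$$\|\theta^+-v\|^2\le\|\theta-v\|^2-2\eta\,\psi(\theta)+2\eta^2C^2,\tag{5}$$
*where $\psi(\theta)=\ell(\theta;z)-\ell(v;z)+\frac\mu2\|\theta-v\|^2$.*

*Proof.* Put $\gamma=\eta/\nu\le1/L$. Each update moves the point by at most $\gamma C$, which gives (4). A truthful update is $(1-\gamma\mu)$-Lipschitz, which gives the Lipschitz claim.

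By strong convexity, a truthful update at $x$ increases $\|x-v\|^2$ by at most $-2\gamma\psi(x)+\gamma^2C^2$. The function $\psi$ is $2C$-Lipschitz on $\Theta$, since $2\mu D\le C$. So $\psi(x)\ge\psi(\theta)-2i\gamma C^2$ after $i$ updates. Summing over $i=0,\dots,\nu-1$ gives (5). ∎

### A.2 Accuracy

**Lemma A.2.** *The output $\bar\theta$ of (A) satisfies*
$$(1-\pi)\big(F(\bar\theta)-\min_{\mathcal K}F\big)\le2\pi Cr+2Cr/\sqrt k+M,$$
*where $\mathbb EM=0$ and $\mathbb P(M>u)\le\exp(-ku^2/(8C^2r^2))$ for $u>0$.*

*Proof.* Let $v$ minimize $F$ on $\mathcal K$. Put $X_t=\ell(\theta_t;z)-\ell(v;z)$ if the sample $z$ drawn at time $t$ is honest, and $X_t=-2Cr$ otherwise. Then $|X_t|\le2Cr$. Summing (4) and (5) gives
$$\sum_{t\le k}X_t\le\frac{r^2}{2\eta}+k\eta C^2\le2Cr\sqrt k.$$
Given the past, $X_t$ has mean $\bar X_t=(1-\pi)(F(\theta_t)-F(v))-2\pi Cr$. Set $M=\frac1k\sum_t(\bar X_t-X_t)$. The claim follows from convexity of $F$ and the Azuma–Hoeffding inequality. ∎

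**Lemma A.3.** *The output $\bar\theta$ of (B) satisfies $\mathbb EF(\bar\theta)-\min_\Theta F\le(32/k+4\pi^2)C^2/\mu$.*

*Proof.* Let $v$ minimize $F$ on $\Theta$. Put $a_t=\mathbb E\|\theta_t-v\|^2$ and $\Delta_t=\mathbb EF(\theta_t)-F(v)$. Average (4) and (5) over the draw, and use $2\pi Cx\le\mu x^2/4+4\pi^2C^2/\mu$. This gives
$$a_{t+1}\le(1-\eta_t\mu/4)\,a_t-\eta_t\Delta_t+4\eta_t\pi^2C^2/\mu+2\eta_t^2C^2.$$
Multiplying by $t/\eta_t$ yields
$$t\Delta_t\le\frac\mu8\big(t(t-1)a_t-t(t+1)a_{t+1}\big)+(4t\pi^2+16)\frac{C^2}\mu.$$
Sum over $t\le k$, divide by $k(k+1)/2$ and use convexity. ∎

**Lemma A.4.** *In (C), for every $j\le J$, we have $\mathbb EF(x_j)-\min_\Theta F\le(4^{-j}+1024\pi^2)C^2/\mu$.*

*Proof.* Rescale so that $C=\mu=1$. Let $v$ minimize $F$ on $\Theta$, and let $\mathcal K_j$ be the set used in epoch $j$. Put
$$\Delta_j=F(x_j)-F(v),\qquad E_j=(\Delta_j-r_j^2/2)_+,\qquad e_j=F(x_{j+1})-\min_{\mathcal K_j}F.$$
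Strong convexity gives $\Delta_0\le\|\nabla F(x_0)\|^2/2\le1/2$, so $E_0=0$.

We claim that $\min_{\mathcal K_j}F-F(v)\le E_j$. This is clear if $v\in\mathcal K_j$. Otherwise $\delta=\|x_j-v\|$ exceeds $r_j$. Moving a distance $r_j$ from $x_j$ towards $v$ lowers $F$ by at least $\Delta_jr_j/\delta\ge\delta r_j/2\ge r_j^2/2$, which proves the claim.

Hence $\Delta_{j+1}\le E_j+e_j$, and so $E_{j+1}\le E_j+(e_j-r_j^2/8)_+$. Apply Lemma A.2 conditionally on the earlier epochs. Since $4r_j/\sqrt{k_j}\le r_j^2/32$, we get
$$(e_j-r_j^2/8)_+\le(4\pi r_j-r_j^2/32)_++2(M_j-r_j^2/32)_+.$$

The first term vanishes unless $r_j<128\pi$, so its sum over $j$ is at most $1024\pi^2$.

For the second term, $\mathbb P(M_j>xr_j^2/32)\le e^{-2(J-j)x^2}$. Integrating over $x\ge1$ bounds its expectation by
$$\frac{r_j^2}{32}\,e^{-2(J-j)}=\frac{r_J^2}{32}\,(4/e^2)^{J-j}.$$
These bounds sum to less than $r_J^2/2$. We conclude from $\Delta_j\le r_j^2/2+E_j$. ∎

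### A.3 Proof of Theorem 3.1

Run the algorithm on $S$ and $S'$ with the same randomness for the server and the same randomness for the adversary. The two executions coincide until the differing sample is first drawn.

*Runs (A) and (B).* Take $k=\lceil32/\rho^2\rceil$. In the convex case use (A) with $\mathcal K=\Theta$, $\theta_1=0$ and $r=D$. In the strongly convex case use (B). Lemmas A.2 and A.3 give both accuracy claims.

Let $\delta_t=\mathbb E\|\theta_t-\theta_t'\|$. By Lemma A.1:

- A common honest sample is drawn with probability $1-\alpha-1/N\ge1/4$. It multiplies the distance by at most $e^{-\eta_t\mu}$.
- The differing sample is drawn with probability $1/N$. It adds at most $2\eta_tC$.
- A misbehaving sample is drawn with probability $\alpha$. It adds at most $2\eta_tC$, and only if the differing sample was drawn earlier. Under poisoning it adds nothing.

Put $P=1/N+\alpha\min\{1,k/N\}$ under Byzantine failures, and $P=1/N$ under poisoning. Then
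$$\delta_{t+1}\le\Big(1-\frac{1-e^{-\eta_t\mu}}4\Big)\delta_t+2\eta_tCP.$$
For (A), this gives $\delta_t\le2D\sqrt k\,P$. For (B), we have $1-e^{-\eta_t\mu}\ge8/(t+9)$ and $t+9\le5(t+1)$, so induction gives $\delta_t\le40CP/\mu$. In both cases the stability is
$$O(\Lambda P).\tag{6}$$

This proves (2) when $\alpha\le\rho$. For $\alpha>\rho$, it remains to achieve $O(\Lambda/(\rho N))$. In the convex case, the outputs of (A) differ with probability at most $k/N$. The stability is then at most $2CDk/N=O(\Lambda/(\rho N))$.

*Procedure (C).* In the strongly convex case with $\alpha>\rho$, use (C). Lemma A.4 gives the accuracy claims. Suppose that the differing sample is first drawn in epoch $j$. Then the executions share $x_j$, and both outputs lie within $\sum_{i\ge j}r_i\le2r_j$ of it. The stability is thus at most
$$\frac{4C}N\sum_{j<J}r_jk_j=\frac{2^{16}C^2}{\mu N}\sum_{j<J}(J-j)2^j=O\Big(\frac\Lambda{\rho N}\Big).\tag{7}$$

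Finally, a visit costs at most $1+\eta L$ queries. Each procedure makes $O(\rho^{-2})$ visits with $\eta=O(D/C)$. ∎

## B Deferred Proofs from Section 3.2

In all lower bounds we rescale so that $C=4$, $D=1$ and $\mu\in\{0,1\}$. The allowed excess risk is then $4\rho$ in the convex case and $16\rho^2$ in the strongly convex case.

Every loss has the form $\frac\mu2\|\theta\|^2+\varphi(\theta)$ with $\varphi$ convex and $3$-Lipschitz, and we specify only $\varphi$. Testing with both $\varphi=\pm\langle w,\cdot\rangle$, for a unit vector $w$, shows that the stability is at least
$$\big|\mathbb E\langle w,\mathcal A(S)\rangle-\mathbb E\langle w,\mathcal A(S')\rangle\big|.\tag{8}$$

**Proof of Proposition 3.2.** The upper bound is (6). For the lower bound, fix a unit vector $w$. Say that a sample has *label* $\zeta\in\{-1,0,1\}$ if $\varphi=-\zeta\langle w,\cdot\rangle$. Give a common label $\zeta=\pm1$ to $N'$ honest samples, and label $0$ to all other samples.

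In the convex case take $N'=\lceil8\rho N\rceil\le9\rho N$. The excess risk is $\frac{N'}N(1-\zeta\langle w,\hat\theta\rangle)$, so $\zeta\,\mathbb E\langle w,\hat\theta\rangle\ge1/2$.

In the strongly convex case take $N'=(1-\alpha)N$. The minimizer is $\zeta(1-\alpha)w$, so $\zeta\,\mathbb E\langle w,\hat\theta\rangle\ge1/2-\sqrt{32}\rho\ge1/4$.

Now flip the $N'$ labels one at a time. For some flip, (8) is at least $1/(2N')=\Omega(\Lambda/N)$. ∎

## C Deferred Proofs from Section 3.3

We keep the conventions of Appendix B and put $K=800$. If $\alpha<4K^2\rho^2$, then (3) follows from the lower bound just proved. So assume $\alpha\ge4K^2\rho^2$.

### C.1 Gates

Let $0<a\le1/6$, let $\|v\|^2=1+a^2$, and let $L_0>0$. Let $\mathcal B$ be the ball of radius $a/2$ centered at $0$, and let $\mathcal C_v$ be the convex hull of $\mathcal B\cup\{v\}$. The *gate* with normal $v$ is
$$W_v(\theta)=\max_{g\in\mathcal C_v}\Big\{\langle g,\theta\rangle-\frac{\|g\|^2}{2L_0}\Big\}.$$
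The *blank gate* $W_0$ is defined in the same way with $\mathcal B$ in place of $\mathcal C_v$.

The unique maximizer is $\Pi_{\mathcal C_v}(L_0\theta)$, and it equals $\nabla W_v(\theta)$. So $W_v$ is convex, $L_0$-smooth and $2$-Lipschitz.

**Lemma C.1.**

*(i) If $\langle v,\theta\rangle\le\frac a2\|\theta\|$, then $W_v$ and $W_0$ have the same value and gradient at $\theta$.*

*(ii) For all $\theta$, $W_v(\theta)\ge\langle v,\theta\rangle-\|v\|^2/(2L_0)$. Equality holds if $\langle v,\theta\rangle-\frac a2\|\theta\|\ge2/L_0$.*

*Proof.* (i) Let $g_0=\Pi_{\mathcal B}(L_0\theta)$. Either $L_0\theta=g_0$, or $L_0\theta-g_0$ is a positive multiple of $\theta$ and $g_0=\frac a2\theta/\|\theta\|$. In both cases $\langle L_0\theta-g_0,g-g_0\rangle\le0$ holds for $g=v$ and for all $g\in\mathcal B$. It therefore holds on $\mathcal C_v$, and $g_0$ is also the projection onto $\mathcal C_v$.

(ii) Take $g=v$ for the inequality. Under the stated condition, every $g\in\mathcal B$ satisfies
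$$\langle L_0\theta-v,g-v\rangle\le-2+\|v\|^2+\tfrac a2\|v\|<0.$$
Hence $v$ is the projection. ∎

### C.2 The instance

Set
$$\beta=\min\{\alpha,K\rho\},\quad G=\lceil(K\rho/\beta)^2\rceil,\quad\sigma=\beta\sqrt G,\quad a=\frac1{6\sqrt G},\quad\lambda=25\sigma.$$
Then $K\rho\le\sigma\le\sqrt2K\rho$, $\lambda<1$, $\beta=6a\sigma$ and $\beta\ge\rho^2$.

We also have $Gf\le n/2$. Indeed, either $G=1$, or $\beta=\alpha$ and $G\alpha\le2K^2\rho^2/\alpha\le1/2$. Choose $G$ disjoint groups of $f$ workers. The remaining workers hold $N_1\ge N/2$ *signal samples*.

Draw a uniformly random orthonormal system $p,\xi_1,\dots,\xi_{N_1},w_1,\dots,w_G$ in $\mathbb R^d$, which we call the *frame*. Put
$$y_j=\lambda p+\xi_j,\qquad v_b=ap+w_b,$$
$$h=\frac1{N_1}\sum_jy_j-\beta\sum_bv_b=\Big(\lambda-\frac\sigma6\Big)p+\frac1{N_1}\sum_j\xi_j-\beta\sum_bw_b.$$
The norm of $h$ does not depend on the frame. Since $1/N_1\le2\rho^2\le\sigma^2$, we have
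$$\|h\|^2\le\big((25-\tfrac16)^2+2\big)\sigma^2\le\lambda^2.$$

Let $\chi=1$ in the strongly convex case and $\chi=1/\|h\|\ge1/\lambda$ in the convex case. Put $L_0=2/(\chi\beta)$. The dataset $S$ is defined as follows.

- Signal sample $j$ has $\varphi=-\frac N{N_1}\langle y_j,\cdot\rangle$.
- Every sample of group $b$ has $\varphi=\frac\beta\alpha W_{v_b}$.

Each $\varphi$ is $3$-Lipschitz. Each loss has smoothness at most $1+2/\alpha\le4/\alpha\le L$. Let $S^j$ be $S$ with signal sample $j$ replaced by $\varphi=0$.

### C.3 An accurate output depends on the gates

By Lemma C.1(ii), the empirical risk on $S$ satisfies
$$\widehat R(\theta)\ge\frac\mu2\|\theta\|^2-\langle h,\theta\rangle-\frac{\beta G(1+a^2)}{2L_0}.\tag{9}$$
The right side is minimized over $\Theta$ at $\theta^\star=\chi h$. Equality holds there, because for every $b$,
$$\langle v_b,\theta^\star\rangle-\frac a2\|\theta^\star\|\ge\chi a\sigma\Big(25-\frac16-6-\frac{25}2\Big)\ge\chi\beta=\frac2{L_0}.$$
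Hence $\theta^\star$ minimizes $\widehat R$.

Moreover, (9) shows that every $\theta\in\Theta$ has excess risk at least $\|\theta-\theta^\star\|^2/(2\chi)$. In the convex case this uses $1-\langle\theta^\star,\theta\rangle\ge\|\theta-\theta^\star\|^2/2$.

Let $\hat\theta$ be the attack-free output on $S$. By accuracy, $\mathbb E\|\hat\theta-\theta^\star\|$ is at most $\sqrt{32}\rho$ in the strongly convex case. In the convex case it is at most $\sqrt{8\rho\chi}\le\chi\sqrt{200\rho\sigma}$. Both bounds are at most $\chi\sigma/2$.

The unit vector $-G^{-1/2}\sum_bw_b$ has inner product $\chi\sigma$ with $\theta^\star$. Its expected inner product with $\hat\theta$ is therefore at least $\chi\sigma/2$. So some group $b$ satisfies
$$\mathbb EX\ge\chi\beta/2,\qquad X:=-\langle w_b,\hat\theta\rangle.\tag{10}$$
Here and below, expectations include the frame. We fix this group as the set of misbehaving workers.

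### C.4 What the queries reveal

Put $k_0=1/(64\lambda^2)$ and $\tau=10^{-11}/(48N)$. The bounds on $\sigma$ and $\beta$ give $k_0\le N_1$ and $k_0\beta\ge10^{-11}$.

We use the standard bound on spherical caps. If $e$ is uniform on the unit sphere of a $d'$-dimensional subspace and $x$ is fixed, then $\mathbb P(|\langle e,x\rangle|>\tau\|x\|)\le2\exp(-d'\tau^2/2)$. A union bound and Assumption 2.4 give the following.

**Lemma C.2.** *Suppose that, conditionally on some variables that determine an execution, $e$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Then, with probability at least $1-\tau$, we have $|\langle e,x\rangle|\le\tau\|x\|$ for every query point $x$ of the execution and for its output.*

In each application we also condition on the server's randomness.

Call $q$ *aligned* if $\langle p,q\rangle>\|q\|/3$. Define its set of *traces* by
$$T(q)=\{j:\langle\xi_j,q\rangle>\tau\|q\|\}.$$
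In the *silent execution*, group $b$ answers truthfully until one of its members receives an aligned query. It answers neither that query nor any later one. Let $Y$ and $Y^j$ be the values of $-\langle w_b,\cdot\rangle$ at the outputs of the silent executions on $S$ and $S^j$.

**Lemma C.3.**

*(i) With probability at least $1-\tau$, every aligned query $q$ of the attack-free execution on $S$ has $|T(q)|\ge k_0$.*

*(ii) For each $j$, with probability at least $1-\tau$, no query $q$ of the attack-free execution on $S^j$ has $j\in T(q)$.*

*(iii) $\mathbb E|Y|\le2\tau$ and $\mathbb E|Y^j|\le2\tau$.*

*Proof.* (i) Let
$$u=p-\lambda\sum_j\xi_j-a\sum_{b'}w_{b'}.$$
This vector is orthogonal to every $y_j$ and every $v_{b'}$, and $\|u\|\le N$. The vectors $y_j$ and $v_{b'}$ number at most $N$ and determine $S$. Conditionally on them, $u/\|u\|$ is uniform on the unit sphere of their orthogonal complement, by rotation invariance of the frame.

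On the event of Lemma C.2, every aligned query, rescaled to $\|q\|=1$, satisfies
$$\lambda\sum_j\langle\xi_j,q\rangle=\langle p,q\rangle-a\sum_{b'}\langle w_{b'},q\rangle-\langle u,q\rangle\ge\frac13-\frac16-N\tau.$$
By orthonormality, the left side is at most $\lambda\sqrt{|T(q)|}+N\tau$. Hence $\lambda\sqrt{|T(q)|}\ge1/8$.

(ii) The dataset $S^j$ is determined by the frame vectors other than $\xi_j$. Apply Lemma C.2 with $e=\xi_j$.

(iii) Consider the silent execution, on $S$ or on $S^j$, with the gate of group $b$ replaced by the blank gate. It is determined by the frame vectors other than $w_b$. On the event of Lemma C.2 with $e=w_b$, each of its non-aligned queries satisfies
$$\langle v_b,q\rangle\le(a/3+\tau)\|q\|\le\tfrac a2\|q\|.$$
By Lemma C.1(i), the true gate gives the same answer to each of these queries. By induction on the queries, the true silent execution coincides with the blank one. Its output then has inner product at most $\tau$ with $w_b$ in absolute value. Outside this event, the absolute value is at most $1$. ∎

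### C.5 Proof of Theorem 3.3

For each signal sample $j$, define the following attack. Group $b$ commits to its gate. It answers truthfully until one of its members receives an aligned query $q$. It then sets
$$c_j=\begin{cases}\min\{1,k_0/|T(q)|\}&\text{if }j\in T(q),\\0&\text{otherwise.}\end{cases}$$
With probability $c_j$, it answers this query and all later ones. Otherwise it stays silent for good. If no aligned query arrives, we set $c_j=0$.

For a fixed frame, this is a selective abort attack, and it is the same strategy on $S$ and on $S^j$. Given the frame and the server's randomness, it produces the attack-free execution with probability $c_j$ and the silent execution otherwise.

Let $V_j$ and $V_j'$ be the expectations of $-\langle w_b,\cdot\rangle$ at the output under this attack, on $S$ and on $S^j$ respectively.

*On $S^j$.* By Lemma C.3(ii), we have $c_j=0$ except with probability $\tau$. With (iii), this gives $V_j'\le3\tau$.

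*On $S$.* We have
$$V_j=\mathbb E[c_jX+(1-c_j)Y]\ge\mathbb E[c_jX]-2\tau.$$
The first aligned query $q$ to the group is the same for all $j$. When it exists, $\sum_jc_j=\min\{|T(q)|,k_0\}$, which equals $k_0$ on the event of Lemma C.3(i). When it does not exist, $X=Y$. Since $|X|\le1$,
$$\sum_j\mathbb E[c_jX]\ge k_0\big(\mathbb EX-\tau-\mathbb E|Y|\big)\ge k_0\Big(\frac{\chi\beta}2-3\tau\Big),$$
by (10) and Lemma C.3(iii).

*Conclusion.* Using $k_0\le N_1\le N$ and $8\tau\le k_0\chi\beta/(6N)$, we obtain
$$\frac1{N_1}\sum_j(V_j-V_j')\ge\frac{k_0\chi\beta}{2N}-8\tau\ge\frac{\chi\beta}{192\,\lambda^2N}.$$
So some $j$ and some fixed frame attain this bound. The datasets $S$ and $S^j$ differ in one honest sample, so (8) applies.

Finally, $\lambda=\Theta(\rho)$, $\beta\ge\min\{\alpha,\rho\}$ and $\chi=\Omega(\Lambda)$. The stability is therefore $\Omega(\Lambda\min\{\alpha,\rho\}/(\rho^2N))$. Together with the lower bound of Appendix B, this proves (3). ∎

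## D Deferred Proofs from Section 4

A $\rho$-accurate algorithm is also $N^{-1/2}$-accurate. The lower bounds for poisoning and aborts thus follow from Proposition 3.2 and Theorem 3.3.

By (6), procedure (B) has stability $O(\Lambda/N)$ under poisoning. Since $\alpha\ge1/N$, it has stability $O(\Lambda\alpha)$ under Byzantine failures, and hence under aborts. Two claims remain.

### D.1 Stability $O(\Lambda/\sqrt N)$ under aborts

Rescale so that $C=\mu=1$. Run (C) with accuracy $N^{-1/2}$, and then run (B) with accuracy $\rho$. Return the output of (B) if every query in both procedures was answered, and $x_J$ otherwise. This algorithm is $\rho$-accurate.

Fix the committed datasets. Let $\theta^\star$ minimize the risk of $S$ together with the committed data. Replacing $S$ by $S'$ moves this minimizer by at most $2/N$.

Consider the executions in which every query is answered. Let $\tilde x_j$ be the epoch iterates on $S$, and let $\tilde\theta,\tilde\theta'$ be the outputs of (B) on $S$ and $S'$. These executions are attack-free. Lemmas A.3 and A.4 and strong convexity give
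$$\mathbb E\|\tilde x_j-\theta^\star\|\le\sqrt2\,r_j,\qquad\mathbb E\big[\|\tilde\theta-\theta^\star\|+\|\tilde\theta'-\theta^\star\|\big]=O(N^{-1/2}).$$

Couple the two attacked executions as in Appendix A.3. Let $j$ be the epoch in which the differing sample is first drawn, with $j=J$ if (C) never draws it. The executions share $x_j$.

If a query went unanswered before epoch $j$, both executions return their fallback, which lies within $2r_j$ of $x_j$. Otherwise $x_j=\tilde x_j$, and each execution returns either its fallback or the corresponding one of $\tilde\theta,\tilde\theta'$. In all cases the outputs differ by at most
$$4r_j+2\|\tilde x_j-\theta^\star\|+\|\tilde\theta-\theta^\star\|+\|\tilde\theta'-\theta^\star\|.$$

For $j<J$, the event that epoch $j$ draws the differing sample has probability at most $k_j/N$ and is independent of $\tilde x_j$. By (7), the expected distance is at most
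$$7\sum_{j<J}\frac{r_jk_j}N+7r_J+O(N^{-1/2})=O(N^{-1/2}).$$

### D.2 Stability $\Omega(\Lambda\alpha)$ under Byzantine failures

Let $\rho\le4^{-N}$, and use the conventions and labels of Appendix B. Run the algorithm with all labels equal to $0$. Order the samples by the time of their first query, with unqueried samples last in a fixed order. This order depends only on the server's randomness.

Choose the $f$ misbehaving workers uniformly at random, and a *pivot* uniformly among the honest samples. The pivot and a uniformly random misbehaving sample form a uniformly random ordered pair of samples from distinct workers. So the number $U$ of misbehaving samples that follow the pivot has mean $fm/2$. Fix the workers and the pivot so that $\mathbb EU\ge fm/2$.

In the dataset $S^\zeta$, for $\zeta=\pm1$, the pivot has label $\zeta$ and all other honest samples have label $0$. The Byzantine workers assign a label to each of their samples when it is first queried. They choose $0$ if the pivot has not yet been queried. Otherwise they choose $\zeta$, which they have read from the pivot's answer.

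For each value of the server's randomness, this execution equals an attack-free execution. The corresponding dataset gives label $\zeta$ to the pivot and to the $U$ misbehaving samples that follow it, and label $0$ to the rest. Its minimizer is $\zeta(U+1)w/N$.

For each $\zeta$, at most $2^N$ such datasets occur. On each fixed one, the expected distance from the attack-free output to the minimizer is at most $\sqrt{32}\rho$. Summing over these datasets gives
$$\mathbb E\Big\|\mathcal A(S^\zeta)-\frac{\zeta(U+1)}Nw\Big\|\le2^N\sqrt{32}\,\rho\le\frac\alpha4.$$
Hence (8), applied to $S^{+1}$ and $S^{-1}$, is at least $2\,\mathbb EU/N-\alpha/2\ge\alpha/2$. This completes the proof of Theorem 4.1. ∎
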